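# Price Spikes, Least Squares, and the Time Taken to Learn Rational Expectations

Claude

*Autonomous unpublished manuscript*

Traders in Bray's asset market model regress return on price, and almost surely learn rational expectations when a stability parameter $k$ exceeds $-1$. This paper asks how long they take. Suppose that $k>-1$, $k\ne0$, the shocks are nondegenerate normal, and the regression starts from a proper prior. It is shown that the probability that the estimated slope is more than $\varepsilon$ from its equilibrium value $b^*$ at date $t$ is asymptotic to a positive multiple of $t^{-1/2}$, for every $0<\varepsilon<|b^*|$. The expected time to learn is therefore infinite, even in a market which starts in equilibrium. The cause is a single early price spike, produced by the traders' own estimate. It also makes the mean squared error of order $t^{-1/2}$ if $k>-3/4$, and biases the slope towards zero by an amount of that order if $k>-1/2$. Capping the leverage of each observation gives the learning time finite moments of all orders. *Journal of Economic Literature* Classification Numbers: C62, D83, D84, G14.

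## 1. INTRODUCTION

Bray [3] proved that traders who use least squares to infer the return on an asset from its price can acquire rational expectations. She concluded that such expectations belong to the long run. This paper asks how long that run is, on average.

The question depends on a feature of her model which leaves no trace in the convergence theorem. If uninformed traders believe that a high price signals a high return, their demand may slope upwards. At one value of their regression coefficient this exactly offsets the downward slope of informed demand, and the market clearing price has a pole. An estimate which lands near this value produces an enormous price, followed by an ordinary return. That one observation then dominates the sample. It tells the traders, with great apparent precision, that prices say nothing about returns. Bray noticed this jump, in the discussion of her Lemma 2, as an obstacle to the construction of a supermartingale.

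I show that it determines the tail of the learning time. A price of size $y$ occurs with probability of order $1/y$, and it takes about $y^2$ ordinary observations to outweigh it. This suggests a tail of order $t^{-1/2}$. The main work is to prove that nothing else matters, from any proper prior and throughout the stable region $k>-1$. The entire path of estimates turns out to be one deterministic curve, run on a random time scale, plus a vanishing error with moments of all orders. Exact asymptotic formulae for the tail, the mean squared error and the bias follow, in the parameter ranges given in Section 4.

The established theory of convergence rates is silent on these quantities. Marcet and Sargent [13] study least squares learning by means of a differential equation, with a projection facility which confines the estimates to a suitable set. Evans and Honkapohja [5] examine convergence without that device. Benveniste *et al.* [2], Marcet and Sargent [14] and, for a different model, Christopeit and Massmann [4] study rates and limiting distributions. In adaptive control, where the input is also obtained by dividing by an estimate, Liu [12] has recently proved almost sure rates and asymptotic normality for unmodified least squares. Such results are unaffected by events of vanishing probability. The expectations studied here are governed by them.

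Benhabib and Dave [1] obtain power laws under learning, from a constant gain and multiplicative noise. Goldbaum [7] finds episodes of extreme mispricing in simulated markets whose traders learn from prices. Whether the expected time to learn is finite has been asked for Bayesian herding by Hann-Caruthers *et al.* [9] and Rosenberg and Vieille [16]. Sonntag [17, Section I.13] finds an infinite expected error time in a diffusion with strong feedback from a posterior mean. I know of no earlier determination of the tail of the learning time in Bray's model.

Section 2 sets out the model, and Section 3 describes the price spike. Section 4 contains the main results. Section 5 considers capped leverage and diffuse priors, and Section 6 concludes. The estimates on which the results rest are in the Appendix.

## 2. THE MODEL

The market is a repeated version of that of Grossman and Stiglitz [8]. Each of $N_i$ informed and $N_u$ uninformed traders demands a multiple, $\theta_i$ or $\theta_u$, of the difference between forecast return and price. As in Bray's Proposition 5, the uninformed know the equilibrium means of price and return. Measure both variables from these means. The uninformed forecast the return $r_t$ by $b_{t-1}p_t$, where $p_t$ is the price. Market clearing gives [3, Eqs. (A.6), (A.7)]

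$$p_t=v_t/c_{t-1},\qquad r_t=kv_t+u_t,\qquad c_t=A-b_t. \tag{2.1}$$

Here $A=(N_u\theta_u+N_i\theta_i)/N_u\theta_u\ge1$. The shock $v_t$ combines the news of the informed with the supply of the asset, and $u_t$ is the part of the return which it does not explain.

ASSUMPTION 1. *The sequences $\{u_t\}$ and $\{v_t\}$ are independent of each other, and each is i.i.d. normal with mean zero. Their variances $\sigma_u^2$ and $\sigma_v^2$ are strictly positive.*

ASSUMPTION 2. *$\gamma\equiv1+k>0$.*

The rational expectations equilibrium is then given by

$$c^*=A/\gamma>0,\qquad b^*=kc^*. \tag{2.2}$$

The equilibrium price is informative about the return exactly when $k\ne0$.

ASSUMPTION 3. *The uninformed traders use least squares:*

$$S_t=S_{t-1}+p_t^2,\qquad S_tb_t=S_{t-1}b_{t-1}+p_tr_t, \tag{2.3}$$

*starting from constants $b_0\ne A$ and $0<S_0<\infty$.*

The initial values represent a proper prior, or an initial sample. The case $b_0=b^*$ is allowed. These assumptions are maintained except where Section 5 changes the third. They imply that $c_t\ne0$ for all $t$, almost surely.

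## 3. PRICES AND LEVERAGE

The *leverage* of observation $t$ is $h_t=p_t^2/S_t=1-S_{t-1}/S_t$. Since $r_t=kc_{t-1}p_t+u_t$, the revision of the estimate can be written in two ways:

$$b_t=(1-\gamma h_t)b_{t-1}+\gamma h_tb^*+p_tu_t/S_t, \tag{3.1}$$

$$b_t=(1-h_t)b_{t-1}+kh_tc_{t-1}+p_tu_t/S_t. \tag{3.2}$$

The first shows that an observation with low leverage moves the estimate towards $b^*$. In the second, $h_t|c_{t-1}|\le|v_t|S_t^{-1/2}$. Thus if $S_t$ is large, an observation with high leverage moves the estimate towards zero. The traders then neglect the information in prices, as the cursed traders of Eyster *et al.* [6] do by assumption.

The chance of an extreme price depends on the density of $c_t$ at zero, which can be calculated.

PROPOSITION 1. *Given $c_{t-1}=c\ne0$ and $S_{t-1}=S$, the density of $c_t$ at $y\ne c$ is*

$$f(y\mid c,S)=\frac{|c|}{\pi\sigma_u\sigma_v}\,e^{-DB/\sigma_u^2}\left\{SK_0(z)+\frac{zK_1(z)}{Q}\right\}, \tag{3.3}$$

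*where $K_0$ and $K_1$ are the modified Bessel functions of the second kind, and*

$$D=S(c-y),\quad B=A-kc-y,\quad Q=\frac{c^2}{\sigma_v^2}+\frac{B^2}{\sigma_u^2},\quad z=\frac{|D|\sqrt Q}{\sigma_u}.$$

*In particular it is positive and continuous at $y=0$.*

*Proof.* Write $p=p_t$, which is normal with variance $\sigma_v^2/c^2$. From (2.3), $(S+p^2)c_t=Sc+(A-kc)p^2-pu_t$. So $c_t=y$ when $u_t=D/p+Bp$, and

$$f=\frac{|c|\,e^{-DB/\sigma_u^2}}{\pi\sigma_u\sigma_v}\int_0^\infty\frac{S+p^2}{p}\exp\left(-\frac{Qp^2}{2}-\frac{z^2}{2Qp^2}\right)dp.$$

Substitute $x=p^2$, and use $\int_0^\infty x^{j-1}e^{-(Qx+z^2/Qx)/2}dx=2(z/Q)^jK_j(z)$ for $j=0,1$. ■

Define $\lambda_1=0$ and

$$\lambda_t=2E|v_1|\cdot Ef(0\mid c_{t-2},S_{t-2})\quad(t\ge2),\qquad\Lambda=\sum_t\lambda_t. \tag{3.4}$$

Lemma 6 shows that $\Lambda$ is finite, and that $P(|p_t|>y)\sim\lambda_t/y$ as $y\to\infty$ for each $t\ge2$. From the second date on, the price has a Cauchy tail.

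Now suppose that a spike leaves the traders with $b=0$ and a large $S=X$. Ignoring noise, (3.1) and (2.3) suggest that $db/dS=-\gamma(b-b^*)/S$ and $dS/dt=\sigma_v^2/c^2$. To solve these equations let

$$\Phi(y)=\sigma_v^{-2}\int_1^y(c^*+b^*x^{-\gamma})^2dx,\qquad G(\eta)=\Phi(\eta^{-1/\gamma}),\qquad\psi=G^{-1}, \tag{3.5}$$

for $y\ge1$ and $0<\eta\le1$. The solution is $b=b^*(1-\psi(t/X))$. Thus $XG(\eta)$ is the time needed to reduce the error to $\eta|b^*|$.

The term $c^*+b^*x^{-\gamma}$ lies between $A$ and $c^*$, so $\Phi'$ lies between two positive constants. Hence $\psi$ decreases continuously from 1 to 0, and for some constant $C$

$$G(\eta)\le C\eta^{-1/\gamma},\qquad\psi(s)\le Cs^{-\gamma}. \tag{3.6}$$

## 4. THE TIME TO LEARN

Following Hjort and Fenstad [10], I measure the time to learn by the last date at which the error exceeds a given tolerance:

$$T_\varepsilon=\sup\{t\ge0:|b_t-b^*|>\varepsilon\},$$

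with $T_\varepsilon=0$ if there is no such date.

Call a random variable *moderate* if all its moments are finite. Sums, products and positive powers of nonnegative moderate variables are moderate. If $Z$ is moderate, then $P(Z>x^\delta)=O(x^{-m})$ for all $\delta,m>0$.

The main result is:

PROPOSITION 2. *Under Assumptions 1–3, if $k\ne0$ and $\eta\equiv\varepsilon/|b^*|\in(0,1)$, then as $t\to\infty$*

$$P(T_\varepsilon\ge t)\sim P(|b_t-b^*|>\varepsilon)\sim\Lambda\sqrt{G(\eta)/t}, \tag{4.1}$$

*where $0<\Lambda<\infty$. In particular $ET_\varepsilon=\infty$. If instead $\varepsilon>|b^*|$, as is always the case when $k=0$, then $T_\varepsilon$ is moderate.*

*Proof.* The Appendix constructs a moderate random date $\tau\ge1$ such that $X=S_\tau$ has the following properties.

PROPERTY 1. *Define $R_t$ by*

$$b_t=b^*\bigl(1-\psi(t/X)\bigr)+R_t. \tag{4.2}$$

*For each $\alpha$ with $0<\alpha<\min(\gamma,\frac12)$ there is a moderate $Z$ such that $|R_t|\le Zt^{-\alpha}$ for all $t\ge1$, and $|R_t|\le ZX^{-\alpha}$ for all $t\ge\tau$.*

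PROPERTY 2. *$X-p_\tau^2$ is moderate, and $0<\Lambda<\infty$. As $x\to\infty$,*

$$\sqrt x\,P(X>x)\to\Lambda,\qquad\sqrt x\,P(X>x,\ \tau=n)\to\lambda_n\quad\text{for each }n.$$

Take $\rho>0$ with $\eta\pm\rho$ in $(0,1)$. By Property 1, outside an event of probability $O(1/t)$, $|R_n|<\rho|b^*|$ for all $n\ge t$. As $\psi$ is decreasing, outside that event

$$X>\frac t{G(\eta+\rho)}\ \Rightarrow\ |b_t-b^*|>\varepsilon\ \Rightarrow\ T_\varepsilon\ge t\ \Rightarrow\ X>\frac t{G(\eta-\rho)}. \tag{4.3}$$

Apply Property 2 and let $\rho$ tend to zero to obtain (4.1). The last assertion follows from $|b_t-b^*|\le|b^*|+Zt^{-\alpha}$. ■

Property 1 also gives a new proof of Bray's convergence theorem under these assumptions. Together, the two properties describe the history of a market which is slow to learn.

PROPOSITION 3. *Let $k\ne0$ and $\eta=\varepsilon/|b^*|\in(0,1)$. Conditional on $T_\varepsilon\ge t$, as $t\to\infty$:*

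(i) *the probability that $\tau=n$ tends to $\lambda_n/\Lambda$;*

(ii) *the probability that $p_\tau^2>yt/G(\eta)$ tends to $y^{-1/2}$, for each $y\ge1$;*

(iii) *$\sup_{n\ge\tau}|b_n-b^*(1-\psi(n/X))|$ and $b_\tau$ tend to zero in probability.*

*Proof.* By (4.3), the conditioning event differs from $\{X>t/G(\eta)\}$ by an event of probability $o(t^{-1/2})$. Under the conditioning, any moderate variable is less than $t^\delta$ with probability tending to one, for each $\delta>0$. So (i) and (ii) follow from Property 2. Part (iii) follows from Property 1, since $X\to\infty$ and $\tau/X\to0$ in probability. ■

The distribution in (i) does not drift off with $t$. A market which is still in error after a very long time owes this to one of its first prices.

For $k>-\frac12$ the local theory of stochastic approximation [2] gives a centred normal limit for $\sqrt t(b_t-b^*)$. This suggests a mean squared error of order $1/t$, and a bias which is negligible beside $t^{-1/2}$. Neither suggestion is correct. Let

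$$I_m=\int_0^1m\eta^{m-1}\sqrt{G(\eta)}\,d\eta,$$

which by (3.6) is finite if $m>1/(2\gamma)$.

PROPOSITION 4. *Let $k\ne0$. If $m>\max(1,1/(2\gamma))$, then*

$$E|b_t-b^*|^m\sim\Lambda I_m|b^*|^mt^{-1/2}. \tag{4.4}$$

*This covers the mean squared error when $k>-\frac34$. If $k>-\frac12$, then also*

$$Eb_t-b^*\sim-\Lambda I_1b^*t^{-1/2}. \tag{4.5}$$

*Proof.* Property 2 implies that $P(X>x)\le Cx^{-1/2}$ for all $x>0$. By dominated convergence, whenever $m>1/(2\gamma)$,

$$\sqrt t\,E\psi(t/X)^m=\int_0^1m\eta^{m-1}\sqrt t\,P\bigl(X>t/G(\eta)\bigr)d\eta\to\Lambda I_m. \tag{4.6}$$

For (4.4), choose $\alpha>1/(2m)$ in Property 1. The $L^m$ norm of $R_t$ is then $o(t^{-1/(2m)})$, and Minkowski's inequality applies. For (4.5), use (4.6) with $m=1$, together with $ER_t=o(t^{-1/2})$, which is Lemma 7. ■

As an illustration let $k=1$, $A=2$, $\sigma_u=\sigma_v=S_0=1$, and start in equilibrium, with $b_0=b^*=1$. Then $\lambda_2\approx0.086$ and $G(0.1)\approx3.85$, so for $\varepsilon=0.1$ the constant in (4.1) exceeds $0.16$. At $t=10{,}000$ the asymptotic formula gives a probability above one in a thousand. The normal approximation puts the same error at 17 standard deviations. Raising $S_0$ makes $\lambda_2$ exponentially small, but no finite $S_0$ changes the exponent in (4.1).

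## 5. THE ESTIMATION RULE

The delay arises because least squares allows one observation to outweigh all the others. Suppose that the traders instead limit its influence, in the spirit of Krasker and Welsch [11]:

$$S_t=S_{t-1}+\omega_tp_t^2,\qquad S_tb_t=S_{t-1}b_{t-1}+\omega_tp_tr_t,\qquad\omega_t=\min(1,S_{t-1}/p_t^2). \tag{5.1}$$

No observation now counts for more than the accumulated past. Unlike a projection facility, this rule requires no knowledge of where the equilibrium or the pole lies.

PROPOSITION 5. *Replace (2.3) by (5.1). Then $\omega_t=1$ after a moderate date, and $\sup_{t\ge1}t^\alpha|b_t-b^*|$ is moderate whenever $0<\alpha<\min(\gamma,\frac12)$. In particular $T_\varepsilon$ is moderate for every $\varepsilon>0$.*

*Proof.* The Appendix establishes Property 1 for this rule as well, with $S_{\tau-1}$ moderate and $\omega_t=1$ for $t>\tau$. Now $X\le2S_{\tau-1}$ is moderate, and the result follows from (3.6) and (4.2). ■

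Bray also allows the diffuse prior $S_0=0$. This cannot remove the delay, and near the boundary of stability it makes the tail heavier.

PROPOSITION 6. *Let the traders use (2.3) with $S_0=0$ and $b_0\ne A$. If $k>-1$, $k\ne0$ and $0<\varepsilon<|b^*|$, then*

$$\liminf_{t\to\infty}t^\mu P(|b_t-b^*|>\varepsilon)>0,$$

*where $\mu=\frac12$ if $k\ge-\frac34$, and $\mu=\gamma/(1-2\gamma)<\frac12$ if $k<-\frac34$. Thus $ET_\varepsilon=\infty$.*

*Proof.* Almost surely $S_1>0$ and $c_1\ne0$, so Proposition 2 applies conditionally on the first observation. Fatou's lemma gives the bound with exponent $\frac12$.

Now let $\gamma<\frac14$. Put $e_n=b_n-b^*$, $x_n=S_n/S_1$, and $\Pi_n=\prod_{s=2}^n(1-\gamma h_s)^{-1}$. Since $1-\gamma h\ge(1-h)^\gamma$, we have $\Pi_n\le x_n^\gamma$. By (3.1),

$$\Pi_ne_n-e_1=\sum_{s=2}^n\Pi_sp_su_s/S_s.$$

Given the first observation this is a martingale, with variance at most

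$$\sigma_u^2S_1^{-2\gamma}\int_{S_1}^\infty x^{2\gamma-2}dx=\frac{\sigma_u^2}{(1-2\gamma)S_1}.$$

Note that $e_1=kc_0-b^*+u_1/p_1$. Fix a large constant $U\ge2$, and consider the event on which $|p_1|\le\delta$, $|u_1|\ge U$ and $u_1/p_1<0$. For small $\delta$ its probability is at least a constant multiple of $\delta$. On it $e_1\le-U/(2\delta)$ and $S_1e_1^2\ge U^2/4\ge1$.

By the inequalities of Doob and Markov, there is then conditional probability at least $\frac12$ that $\Pi_ne_n\le e_1/2$ for all $n$, and that $\sum_{s=2}^tv_s^2\le4\sigma_v^2t$. In that case $c_n>|e_n|\ge\frac12|e_1|x_n^{-\gamma}$, so $x_n-x_{n-1}\le4v_n^2x_{n-1}^{2\gamma}$. By concavity, $x_n^{1-2\gamma}-x_{n-1}^{1-2\gamma}\le4v_n^2$. Hence $x_t^{1-2\gamma}\le Ct$, and $|e_t|\ge(U/4\delta)(Ct)^{-\mu}$. Choose $\delta$ to be a sufficiently small multiple of $t^{-\mu}$. ■

For the diffuse prior I have proved only this lower bound, and not a matching upper bound.

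## 6. CONCLUSIONS

In Bray's model with $k>-1$, traders who have something to learn from prices learn it with probability one, but not in finite expected time. With a proper prior the tail exponent is one half, whatever the strength of the feedback. Rare markets, in which an early price spike has discredited the price as a signal, account for the leading terms in Proposition 4. They are invisible both to almost sure convergence theorems and to limiting distributions.

These conclusions concern normal shocks and a regression with known intercept, and the constant $\Lambda$ may be small. Within that setting, two rules which use identical updating formulae after a moderate date can have very different expected learning times. A rule which confines the estimates or limits leverage should therefore be regarded as a substantive assumption about how traders behave.

## APPENDIX

Lemmas 1–4 establish Property 1, for both (2.3) and (5.1). Lemmas 5 and 6 establish Property 2, and Lemma 7 completes the proof of (4.5). These last three concern (2.3) only.

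The letters $C$ and $\kappa$ denote positive constants, and $Z\ge1$ a moderate variable. They may change from line to line, and may depend on the parameters, initial values and exponents, but not on the date. Throughout, $0<\alpha<\min(\gamma,\frac12)$. Let $\mathcal F_t$ be the sigma field generated by the shocks up to $t$, and let $V_t=\sum_{s\le t}v_s^2$. Summing high moments over $t$ shows that, for each $\delta>0$,

$$|v_t|\le Zt^\delta,\qquad|V_t-\sigma_v^2t|\le Zt^{1/2+\delta}. \tag{A.1}$$

Set $\omega_t=1$ under (2.3). Under either rule put $h_t=\omega_tp_t^2/S_t$, and define

$$M_t=\sum_{s\le t}\omega_sp_su_s,\qquad w_t=M_t/S_t,\qquad\beta_t=b_t-w_t.$$

Equations (3.1) and (3.2) hold with last term $\omega_tp_tu_t/S_t$. Subtracting $w_t=(1-h_t)w_{t-1}+\omega_tp_tu_t/S_t$ gives

$$\beta_t=(1-\gamma h_t)\beta_{t-1}+\gamma h_tb^*-kh_tw_{t-1}, \tag{A.2}$$

$$\beta_t=(1-h_t)\beta_{t-1}+kh_tc_{t-1},\qquad\text{where }h_t|c_{t-1}|\le|v_t|S_t^{-1/2}. \tag{A.3}$$

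LEMMA 1. *For some $\kappa>0$, $S_t\ge t^\kappa/Z$. For each $\delta>0$,*

$$|v_t|\le ZS_{t-1}^\delta,\qquad|w_t|\le ZS_t^{\delta-1/2}. \tag{A.4}$$

*Proof.* By the Cauchy–Schwarz inequality, $S_tb_t^2\le S_0b_0^2+\sum_{s\le t}r_s^2$.

Call a power of two, $n$, *bad* if $\sum_{s\le2n}r_s^2>4nEr_1^2$, or if $|v_s|$ exceeds its median at fewer than $n/4$ dates in $(n,2n]$. The probability of this is exponentially small in $n$. So the least power of two $n_0$ which exceeds all the bad ones is moderate.

Let $n\ge n_0$ be a power of two, and suppose that $S_{2n}\le2n$. For $s$ in $(n,2n]$ the first inequality gives $c_{s-1}^2S_{s-1}\le Cn$. Under either rule

$$S_s/S_{s-1}\ge1+\min\bigl(1,\ v_s^2/(c_{s-1}^2S_{s-1})\bigr).$$

This is at least $1+4\kappa/n$ at $n/4$ or more dates, for some $\kappa\le\frac14$. It follows that, with or without the supposition, $S_{2n}\ge\min(2n,2^\kappa S_n)$. By induction $S_n\ge\min(1,S_0)(n/n_0)^\kappa$ for all powers of two. As $S_t$ is increasing, this proves the first assertion. With (A.1) it gives the bound on $v_t$.

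The bound on $w_t$ uses the method of mixtures of Robbins [15]. Since $\omega_t^2\le\omega_t$, the process $\exp\{\ell M_t-\ell^2\sigma_u^2(S_t-S_0)/2\}$ is a supermartingale for each real $\ell$. Integrating over $\ell$ against the centred normal law with variance $1/(\sigma_u^2S_0)$ gives the positive supermartingale

$$(S_0/S_t)^{1/2}\exp\{M_t^2/(2\sigma_u^2S_t)\}.$$

Its supremum exceeds $y$ with probability at most $1/y$, and so has a moderate logarithm. Hence $M_t^2\le\sigma_u^2S_t\{\log(S_t/S_0)+Z\}$. ■

LEMMA 2. *Let $J$ be the closed interval with endpoints $0$ and $b^*$. Then $\operatorname{dist}(b_t,J)\le ZS_t^{-\alpha}$ for all $t$.*

The idea is that each revision moves the estimate towards one end of $J$ or the other, so it is unnecessary to know which.

*Proof.* By (A.4) there is a moderate $Z_1$ such that $|kw_t|$ and $|kv_t|S_t^{-1/2}$ are both at most $Z_1S_t^{-\alpha}$. Choose $\gamma'$ in $(\alpha,\gamma)$. Choose $\bar h$ in $(0,1)$ so that $\gamma\bar h\le1$ and $1-\gamma'h\le(1-h)^\alpha$ on $[0,\bar h]$. Put $d_t=S_t^\alpha\operatorname{dist}(\beta_t,J)$, and

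$$Z_2=\max\left\{d_0,\ \frac{Z_1}{\gamma-\gamma'},\ \frac{Z_1}{1-(1-\bar h)^{1-\alpha}}\right\}.$$

Suppose that $d_{t-1}\le Z_2$. If $h_t\le\bar h$, then (A.2), the convexity of $J$, and $b^*\in J$ give

$$d_t\le(1-h_t)^{-\alpha}\{(1-\gamma h_t)Z_2+h_tZ_1\}\le(1-h_t)^{-\alpha}(1-\gamma'h_t)Z_2\le Z_2.$$

If $h_t>\bar h$, then (A.3) and $0\in J$ give

$$d_t\le(1-h_t)^{1-\alpha}Z_2+Z_1\le Z_2.$$

Thus $d_t\le Z_2$ for all $t$. Adding the bound on $w_t$ proves the lemma. ■

In particular $|b_t|$ and $|\beta_t|$ are at most $Z$. Let $a=\frac12\min(A,c^*)$. For $b$ in $J$, $A-b$ lies between $A$ and $c^*$. So Lemma 2 supplies a moderate $L>S_0$ such that $a\le c_t\le C$ whenever $S_t\ge L$. For such dates $p_{t+1}^2\le v_{t+1}^2/a^2\le ZS_t^{1/2}$. Enlarging $L$, we may assume that $p_{t+1}^2\le S_t$ at these dates as well.

Fix this $L$, and define

$$\tau=\min\{t:S_t\ge L\},\qquad X=S_\tau.$$

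The date $\tau$ is moderate by Lemma 1, and $S_{\tau-1}<L$. It need not be a stopping time, and is never used as one. For all $t>\tau$ and each $\delta>0$,

$$a\le c_{t-1}\le C,\qquad\omega_t=1,\qquad S_t\le2S_{t-1},\qquad h_t\le ZS_t^{\delta-1}. \tag{A.5}$$

LEMMA 3. *For $t\ge\tau$, $\ |b_t-b^*+b^*(X/S_t)^\gamma|\le ZS_t^{-\alpha}$.*

*Proof.* For $s>\tau$, $h_s\le\frac12$, so $1-\gamma h_s=(S_{s-1}/S_s)^\gamma+O(h_s^2)$. Equations (A.2), (A.4) and (A.5) give

$$\bigl|S_s^\gamma(\beta_s-b^*)-S_{s-1}^\gamma(\beta_{s-1}-b^*)\bigr|\le Zh_sS_s^{\gamma-\alpha}\le Z\int_{S_{s-1}}^{S_s}x^{\gamma-\alpha-1}dx.$$

Summing,

$$\bigl|S_t^\gamma(\beta_t-b^*)-X^\gamma(\beta_\tau-b^*)\bigr|\le ZS_t^{\gamma-\alpha}.$$

By (A.3) and (A.4),

$$|\beta_\tau|\le(L/X)|\beta_{\tau-1}|+|kv_\tau|X^{-1/2}\le ZX^{-\alpha}.$$

So $X^\gamma|\beta_\tau|\le ZS_t^{\gamma-\alpha}$. Divide by $S_t^\gamma$ and add the bound on $w_t$. ■

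The next lemma converts the traders' precision $S_t$ into calendar time.

LEMMA 4. *For $t\ge\tau$,*

$$t\le ZS_t,\qquad|t-X\Phi(S_t/X)|\le ZS_t^{1-\alpha}. \tag{A.6}$$

*Property 1 holds.*

*Proof.* For $s>\tau$, $v_s^2=c_{s-1}^2(S_s-S_{s-1})$. Thus $V_t\le V_\tau+CS_t$. As $V_\tau$ is moderate, (A.1) gives $t\le ZS_t$.

By Lemma 3 and (A.5), for $x$ in $[S_{s-1},S_s]$,

$$\bigl|c_{s-1}^2-\{c^*+b^*(X/x)^\gamma\}^2\bigr|\le Zx^{-\alpha}.$$

Integrating from $X$ to $S_t$ gives $|V_t-V_\tau-\sigma_v^2X\Phi(S_t/X)|\le ZS_t^{1-\alpha}$. By (A.1), $|V_t-\sigma_v^2t|\le Zt^{1-\alpha}\le ZS_t^{1-\alpha}$. This proves (A.6).

Put $y=S_t/X$ and $y'=\Phi^{-1}(t/X)$. Both are at least 1. Since $\Phi'$ is bounded away from zero, (A.6) gives $|y'/y-1|\le ZS_t^{-\alpha}$. Hence

$$|\psi(t/X)-(X/S_t)^\gamma|=|(y')^{-\gamma}-y^{-\gamma}|\le C|y'/y-1|\le ZS_t^{-\alpha}.$$

With Lemma 3 this shows that $|R_t|\le ZS_t^{-\alpha}$ for $t\ge\tau$, where $S_t\ge\max(X,t/Z)$. For $t<\tau$, $|R_t|\le Z\le Z\tau^\alpha t^{-\alpha}$, and $Z\tau^\alpha$ is moderate. ■

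LEMMA 5. *There are nonnegative $\mathcal F_t$ measurable variables $g_t$, with $\sum_{t\ge0}Eg_t<\infty$, such that*

$$P(|c_{t+1}|\le\delta\mid\mathcal F_t)\le\delta g_t\qquad\text{for }0<\delta\le a/2.$$

*Proof.* Use the notation of Proposition 1, with $|y|\le a/2$ and $S\ge S_0$. Since $B+kc=A-y\ge3A/4$, $Q$ lies between two positive multiples of $1+c^2$. The standard bounds

$$e^zK_0(z)\le C\{1+\log^+(1/z)\},\qquad ze^zK_1(z)\le C(1+z)$$

give

$$f\le C|c|e^{-\zeta}\left[S\{1+\log^+(1/z)\}+\frac{1+z}Q\right],$$

where

$$\zeta=z+\frac{DB}{\sigma_u^2}\ge\frac{|D|}{\sigma_u}\left(\sqrt Q-\frac{|B|}{\sigma_u}\right)\ge\frac{|D|c^2}{2\sigma_u\sigma_v^2\sqrt Q}.$$

If $|c|\ge a$, then $z$ lies between two positive multiples of $Sc^2$, and $\zeta\ge\kappa Sc^2$. So $f\le Ce^{-\kappa S}$.

If $|c|<a$, then $\kappa|c-y|\le z\le CS$, so

$$f\le CS|c|\{1+\log^+(1/|c-y|)\}.$$

The integral of this over $|y|\le\delta$ is at most $CS\delta$. When $|c|>2\delta$, this follows from $|c-y|\ge|c|/2$. When $|c|\le2\delta$, it follows because the logarithm integrates to at most $2\delta\{1+\log^+(1/\delta)\}$.

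We may therefore take $g_t=CS_t1\{|c_t|<a\}+Ce^{-\kappa S_t}$. The first term vanishes unless $t<\tau$, so its sum over $t$ is at most $CL\tau$, which is moderate. The second has summable expectations by Lemma 1. ■

LEMMA 6. *For each $t$, $yP(|p_t|>y)\to\lambda_t$ as $y\to\infty$. Property 2 holds.*

*Proof.* The price $p_1$ is normal. For $t\ge2$ let

$$\pi_t(y)=yP\bigl(|c_{t-1}|<|v_t|/y,\ |v_t|\le ay/2\bigr).$$

This differs from $yP(|p_t|>y)$ by at most $yP(|v_1|>ay/2)$, which decays faster than any power of $y$.

Condition on $\mathcal F_{t-2}$ and $v_t$. Lemma 5 bounds $y$ times the conditional probability by $|v_t|g_{t-2}$. By Proposition 1 that quantity tends to $2|v_t|f(0\mid c_{t-2},S_{t-2})$. So $\pi_t(y)\to\lambda_t$ and $\pi_t(y)\le E|v_1|Eg_{t-2}$. Thus $0<\Lambda<\infty$, and by dominated convergence

$$y\sum_{t\le n(y)}P(|p_t|>y)\to\Lambda\qquad\text{whenever }n(y)\to\infty\text{ and }n(y)\le y. \tag{A.7}$$

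Next, $0<X-p_\tau^2<L$. Also $p_t^2<L$ for $t<\tau$, and $p_t^2\le Zt$ for $t>\tau$. Let $x>1$, and consider the event that $L$, $\tau$ and this $Z$ are all at most $x^{1/4}$. Its complement has probability $O(x^{-2})$. On it, $p_n^2\le x^{1/2}$ for every $n\le x^{1/4}$ other than $\tau$. Hence on it, for all $n\le x^{1/4}$,

$$1\{p_n^2>x\}\le1\{X>x,\ \tau=n\}\le1\{p_n^2>x-x^{1/4}\}.$$

Taking expectations for fixed $n$ gives the second limit in Property 2. Summing over $n\le x^{1/4}$ and using (A.7) gives the first. ■

LEMMA 7. *If $\gamma>\frac12$, then $ER_t=o(t^{-1/2})$.*

*Proof.* Here $\alpha$ may be as close to $\frac12$ as we please. Fix $\nu$ in $(0,\frac12)$ with $\gamma(1-\nu)>\frac12$. Put $n=\lfloor t^\nu\rfloor$ and $e_s=b_s-b^*$.

Let $H$ be the event $\{\tau\le n,\ X\le n\}$, less an event of probability $O(1/t)$ to be specified below. Then $P(H^c)=O(t^{-\nu/2})$. By the Cauchy–Schwarz inequality,

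$$E(|R_t|;H^c)=O(t^{-\alpha-\nu/4})=o(t^{-1/2})$$

for suitable $\alpha$. On $H$, $\psi(t/X)\le C(n/t)^\gamma=o(t^{-1/2})$. It is therefore enough to show that $E(e_t;H)=o(t^{-1/2})$.

On $H$ we have $|e_t|\le Zt^{-\alpha}$. For $s\ge n$, (A.6) and the bound $S_s\le X+V_s/a^2$ give $s/Z\le S_s\le Zs$. Put $\xi=\sigma_v^2/c^{*2}$. As $\gamma>\frac12$, $\Phi(y)=y/\xi+O(y^{1/2})$. So (A.6), with exponent $\frac14$, gives

$$S_t=\xi t\{1+O(Zt^{-1/4})\}.$$

For $s>n$, (A.5) gives $h_s\le Zs^{-7/8}$, and (3.1) becomes

$$S_s^\gamma e_s=S_{s-1}^\gamma e_{s-1}+S_s^{\gamma-1}p_su_s+O(Zs^{\gamma-7/4}).$$

Sum over $n<s\le t$, and note that $S_n^\gamma|e_n|\le Zt^{\gamma\nu}$. For some $\rho>0$ it follows that, on $H$,

$$(\xi t)^\gamma e_t=N+O(Zt^{\gamma-1/2-\rho}),\qquad N=\sum_{s=n+1}^tS_s^{\gamma-1}p_su_s. \tag{A.8}$$

Fix a small $\delta>0$. Form $N'$ from $N$ by keeping only the terms for which $t^{-\delta}\le S_s/s\le t^\delta$ and $p_s^2\le t^\delta$. These conditions depend only on $\mathcal F_{s-1}$ and $v_s$. So $EN'=0$, and

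$$E(N')^2\le Ct^{2\gamma-1+(|2\gamma-2|+1)\delta}.$$

When $\tau\le n$ and $X\le n$, we have $N'=N$ unless a certain moderate variable exceeds $t^{\delta/2}$. This is the event excluded from $H$. Consequently

$$|E(N;H)|=|E(N';H^c)|\le\{E(N')^2P(H^c)\}^{1/2}=o(t^{\gamma-1/2}),$$

provided that $\delta$ is small enough relative to $\nu$. Taking expectations over $H$ in (A.8) completes the proof. ■
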